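# The Sample Complexity of Guaranteed Model Developmental Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model is updated many times, and each update can damage what earlier versions did well. Li et al. (2024) call an update *developmentally safe* if the population loss increases on no protected task. Their guarantee holds up to a statistical error. We study how much data removes this error over $T$ rounds, when each round must also come within $\epsilon$ of the best safe classifier on a new task. If the tasks conflict mildly, $\tilde O(d)(32/\epsilon)^{2T}$ examples per task suffice for every class of VC dimension $d$. This exponential growth is necessary: linear classifiers in dimension $2T$ need $\Omega(\epsilon^{-2T})$ examples. If one classifier is perfect on all tasks, there is a dichotomy. The sample size is $O(\log T)$ when a new combinatorial parameter, the *retention dimension*, is finite, and $\Omega(T)$ otherwise. Linear classifiers in dimension $d\ge3$ need $\tilde\Theta(dT/\epsilon)$ examples per task, and no finite sample suffices for them if predictions must be deterministic.

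## 1 Introduction

Learning systems are developed in rounds. The developer finds a weakness, collects data for it, and releases a new model. Users rely on the capabilities of the previous release, so a gain on average does not excuse a loss on one of them.

Li et al. [1] formalize this requirement as **model developmental safety (MDS)**: on every protected task, the new model must have population loss no larger than the old one. They train on the target task under empirical versions of these constraints. Their Lemma 1 bounds the resulting regression by a term that is typically of order $n^{-1/2}$, where $n$ is the number of examples per protected task. But the definition of MDS permits no regression at all, and neither does the retention ratio that they report. Never updating the model is perfectly safe, so the real question is about safety and progress together:

> How many examples per task guarantee exact MDS in every round, while each new task is learned nearly as well as safety permits?

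We answer this question for binary classification. The difficulty is that every release becomes the baseline for the next one. A learner can absorb statistical error only by holding some accuracy in reserve, and it cannot take back accuracy that it has released. The sample complexity depends on how fast the learner can be forced to spend this reserve. Our contributions are as follows.

- **Conflicting tasks cost exponentially many examples.** Suppose that some classifier has error at most $1/4$ on every task. Then exact MDS is achievable for every VC class, and the optimal worst-case exponent of $1/\epsilon$ is exactly $2T$ (Theorem 1). If each round could regress by $\epsilon$, then $\tilde O(d/\epsilon^2)$ examples would suffice.
- **Realizable tasks obey a dichotomy.** The retention dimension determines, for every class, whether the cost is at most logarithmic or at least linear in $T$ (Theorem 2).
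- **Linear classifiers pay a full factor $T$.** Their realizable sample complexity is $\tilde\Theta(dT/\epsilon)$, against $\tilde O(d/\epsilon)$ for approximate retention (Theorem 3).
- **Randomized predictions are necessary.** We characterize the classes for which deterministic models can guarantee MDS. Linear classifiers in dimension three already fail with two rounds (Theorem 4).

All lower bounds allow improper learners with unlimited memory and computation, and use task sequences fixed in advance. All upper bounds allow new tasks to depend on earlier releases.

## 2 Related Work

**Continual learning.** The optimization problem of [1] has since received faster algorithms [2]. These find approximate KKT points and do not address exact population safety. Knoblauch et al. [3] and Peng et al. [4] study idealized learners that never forget. Chen, Papadimitriou and Peng [5] prove memory bounds in a realizable PAC model, where the final error must be at most $\epsilon$ on each task. Errors may fluctuate below $\epsilon$ in that model, so ordinary PAC sample sizes suffice. To our knowledge, the sample complexity of exact retention over several rounds has not been determined before.

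**Monotone learning.** The closest idea comes from work on learning curves that never rise as data from a single distribution accumulate [6, 7, 8]. Bousquet et al. [8] make any classification rule monotone in expectation at little cost, by adding noise to its predictions and gradually withdrawing it. Our reserve uses their device. In our setting new distributions arrive, and the guarantee holds with high probability for each of them separately. We show that such a reserve is then necessary, and can be expensive.

**Constrained learning and release tests.** Neyman–Pearson classification obtains exact feasibility from tightened empirical constraints and a strictly feasible point [9]. Algorithm 1 uses the same kind of mixing argument, but must create such a point for every later round. Release tests [10, 11, 12] certify a proposed model, usually up to a tolerance, and may decline to approve it. They do not promise a nearly optimal update in every round.

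**Combinatorial dimensions.** The retention dimension combines Littlestone's mistake-bound game [13] with the star sets of Hanneke and Yang [14]. Its base case is a bound on a centered star number, which Hanneke [15] relates to the closure algorithm [16]. Predicting only where the version space is unanimous is the basis of perfect selective classification, whose failure for linear classifiers [17] is a precursor of Theorem 4. Our analysis of data reuse follows the sample compression [18] and description length [19] arguments.

## 3 Notations and Preliminaries

**Notations.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. A task is a distribution $\mathcal D_k$ on $\mathcal X\times\{0,1\}$. A model is a function $p:\mathcal X\to[0,1]$ that predicts $1$ with probability $p(x)$. It is *deterministic* if its values lie in $\{0,1\}$. Its error on task $k$ is
$$L_k(p)=\mathbb E_{(x,y)\sim\mathcal D_k}|p(x)-y|,$$
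and $\hat L_k(p)$ is the corresponding average over a sample $S_k$. Both are affine in $p$, and $L_k(1-p)=1-L_k(p)$.

For $V\subseteq\mathcal H$ and a set $Z$ of labeled examples, $V[Z]$ is the set of members of $V$ that are consistent with $Z$. We write $\mathrm{Lin}_d$ for the classifiers $x\mapsto\mathbb 1[\langle w,x\rangle>0]$ on $\mathbb R^d$. Throughout, $0<\epsilon,\delta\le1/64$, the letter $C$ denotes absolute constants, and tildes hide logarithmic factors. We assume the usual measurability conditions, which are vacuous for countable $\mathcal X$.

**Two standard bounds.** For $\alpha\in(0,1/2]$ and $n$ independent examples from a task, each of the following holds with probability at least $1-\delta/T$.

- **(F1)** If $n\ge C(d+\log(T/\delta))/\alpha^2$, then $|\hat L(h)-L(h)|\le\alpha$ for all $h\in\mathcal H$ [20, Theorem 6.8].
- **(F2)** If $n\ge C(d\log(1/\alpha)+\log(T/\delta))/\alpha$, then every $h\in\mathcal H$ with $\hat L(h)=0$ has $L(h)\le\alpha$ [21].

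## 4 A Multi-Round Framework for Exact Retention

In round $t=1,\dots,T$, a target task $\mathcal D_t$ is chosen. It may depend on the earlier releases, but not otherwise on the earlier samples. The learner receives a sample $S_t$ of $n$ independent examples from $\mathcal D_t$ and releases a model $p_t$. Task $t$ is protected from then on. The learner knows $T$ and may keep all its data.

**Definition 1 (Safe development).** A run is *successful* if the following hold in every round $t$:

- **(S)** $L_k(p_t)\le L_k(p_{t-1})$ for all $k<t$.
- **(I)** $L_t(p_t)\le L_t(h)+\epsilon$ for every $h\in\mathcal H$ that satisfies $L_k(h)\le L_k(p_{t-1})$ for all $k<t$.

The safety condition (S) is Definition 1 of [1]. The improvement condition (I) says that $p_t$ is $\epsilon$-optimal for the population version of their constrained problem. We consider two assumptions on the tasks.

**Assumption 1 (Compatible tasks).** Some fixed $h^*\in\mathcal H$ has $L_t(h^*)\le1/4$ for all $t$.

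**Assumption 2 (Realizable tasks).** Some fixed $h^*\in\mathcal H$ has $L_t(h^*)=0$ for all $t$.

Let $n_{\rm comp}(\mathcal H,T)$ be the least $n\ge1$ for which some learner succeeds with probability at least $1-\delta$ whenever Assumption 1 holds. Define $n_{\rm real}(\mathcal H,T)$ in the same way for Assumption 2.

**Remark:** Under Assumption 2, condition (I) is simply $L_t(p_t)\le\epsilon$. Without any assumption on the tasks, no finite sample suffices even for two rounds (Appendix A.1). Both sample complexities are monotone in $\mathcal H$, so lower bounds for linear classifiers extend to every class that contains them.

## 5 Safe Development on Compatible Tasks

### 5.1 Keeping a Model in Reserve

Along with each release $p_t$, Algorithm 1 keeps a private model $\bar p_t$ that is slightly better on every task seen so far. Mixing $\bar p_t$ into the next solution creates a margin. Part of the margin covers statistical error, and the rest becomes the next reserve. Let $\mathcal G$ be the convex hull of $\{h,1-h:h\in\mathcal H\}$.

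> **Algorithm 1.** Set $\eta_t=8(\epsilon/32)^t$ and $\alpha=\eta_T/4$. In round $t$:
>
> 1. Let $g_t\in\mathcal H$ minimize $\max_{k\le t}\hat L_k$.
> 2. Let $\hat h_t\in\mathcal G$ minimize $\hat L_t$ subject to $\hat L_k(\hat h_t)\le\hat L_k(p_{t-1})+2\alpha$ for all $k<t$.
> 3. Set $q_t=(1-\epsilon/4)\hat h_t+(\epsilon/4)\bar p_{t-1}$, or $q_1=\hat h_1$ if $t=1$.
> 4. Release $p_t=(1-\eta_t)q_t+\eta_t(1-g_t)$ and keep $\bar p_t=(1-\eta_t)q_t+\eta_tg_t$.

### 5.2 Sample Complexity Analysis

The reserve of Algorithm 1 shrinks by a factor of order $\epsilon$ in each round. In the worst case no learner can do better.

**Theorem 1.** *For every class of VC dimension $d$,*
$$n_{\rm comp}(\mathcal H,T)\le C\big(d+\log(T/\delta)\big)(32/\epsilon)^{2T}.$$
*For $T\ge2$ and $d\ge2T$,*
$$n_{\rm comp}(\mathrm{Lin}_d,T)\ge\epsilon^{-2T}/700.$$

**Remark:** In the hard sequence, each new target can be improved only at the expense of task 1. Condition (I) then forces the learner to spend nearly all the slack left on that task. After round $t<T$, no safe update can improve task 1 by more than $\epsilon^t$. A strict feasibility margin, as assumed in many single-round analyses, therefore cannot be maintained over many rounds. The proof is in Appendix A.1.

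## 6 Safe Development on Realizable Tasks

### 6.1 Paying Only for Risky Rounds

Realizable tasks never trade off against each other, so the learner can spend its reserve in equal parts. It needs to spend one only in a round whose update might do harm.

**Lemma 1.** *Let $r\ge0$ be an integer and $\alpha=\epsilon/(r+1)$. Suppose that a procedure produces deterministic models $q_1,\dots,q_T$ and flags at most $r$ rounds as they occur. Suppose that $L_k(q_t)\le\alpha$ for all $k\le t$, and that $L_k(q_t)\le L_k(q_{t-1})$ for all $k<t$ whenever round $t$ is unflagged. Let $j_t$ be the number of flagged rounds among $1,\dots,t$, and set*
$$\eta_t=(r-j_t)\alpha,\qquad p_t=(1-\eta_t)q_t+\eta_t(1-q_t).\tag{1}$$
*Then (S) holds and $L_t(p_t)\le\epsilon$ in every round.*

### 6.2 The Retention Dimension

A finite set $Z$ of labeled examples is a *star* of $V$ if $V[Z]\ne\emptyset$ and, for each $z\in Z$, some member of $V$ errs on $z$ and on no other example of $Z$. It *opposes* a function $f:\mathcal X\to\{0,1\}$ if $f$ errs on every example of $Z$.

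A task spread over a large star that opposes the current model forces a risky update. The learner must change its predictions at unseen points, and any one of these changes could be wrong.

**Definition 2 (Retention dimension).** Fix an integer $s\ge1$. Every nonempty $V$ has $\rho_s(V)\ge0$. Recursively, $\rho_s(V)\ge r+1$ if, for every $f:\mathcal X\to\{0,1\}$, there is a star $Z$ of $V$ of size $s$ that opposes $f$ and has $\rho_s(V[Z])\ge r$. The rank $\rho_s(V)$ is the supremum of the bounds obtained in this way. The *retention dimension* is
$$R(\mathcal H)=\sup\{s\ge1:\rho_s(\mathcal H)\ge s\},\qquad\sup\emptyset=0.$$

Subsets of stars are stars. By induction, $\rho_s(V)$ is therefore nondecreasing in $V$ and nonincreasing in $s$.

**Remark:** The rank $\rho_1$ is the Littlestone dimension, so $R$ is at most the Littlestone dimension. It is also at most the star number. For intersection-closed classes, such as axis-parallel boxes, every star that opposes $f\equiv0$ is shattered, so $R\le d$.

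If $\rho_s(W)$ is finite, the definition provides a *default* $f_W$ such that every star $Z$ of $W$ of size $s$ opposing $f_W$ has $\rho_s(W[Z])<\rho_s(W)$. Fix a default for each $W$. Algorithm 2 uses two operations.

- $\mathrm{Core}(W,S)$ takes the set $M$ of examples in $S$ on which $f_W$ errs. By a fixed rule it finds an inclusion-minimal $Z\subseteq M$ with $W[Z]=W[M]$. It returns $Z$ if $|Z|<s$, and the first $s$ elements of $Z$ otherwise.
- $\mathrm{cl}(f,V)$ is the classifier that follows $V$ wherever $V$ is unanimous, and follows $f$ elsewhere.

> **Algorithm 2.** Choose $s$ with $r=\rho_s(\mathcal H)<\infty$, and set $W=\mathcal H$. In round $t$:
>
> 1. Compute $Z_k=\mathrm{Core}(W,S_k)$ for all $k\le t$.
> 2. If some $|Z_k|=s$, take the least such $k$, replace $W$ by $W[Z_k]$, flag the round, and return to step 1.
> 3. Set $q_t=\mathrm{cl}(f_W,W[Z_1\cup\dots\cup Z_t])$ and release $p_t$ as in (1).

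**Lemma 2.** *Let $\kappa=s(r+1)$. On realizable tasks, Algorithm 2 succeeds with probability at least $1-\delta$ if*
$$n\ge C\,\frac{r+1}{\epsilon}\Big(\kappa\log\frac\kappa\epsilon+\log\frac T\delta\Big).$$

The next lemma is the converse.

**Lemma 3.** *Suppose that $\rho_s(\mathcal H[z_0])\ge r$ for some example $z_0$ and some $1\le r\le T-1$. Then $n_{\rm real}(\mathcal H,T)\ge\min\{s,r\}/(1024\epsilon)$. A learner that releases only deterministic models needs $n\ge s/(1024\epsilon)$.*

**Theorem 2.** *Let $R=R(\mathcal H)$. Then*
$$\frac{\min\{T,R\}-1}{1024\,\epsilon}\le n_{\rm real}(\mathcal H,T)\le\frac C\epsilon\min\Big\{dT\log\frac T\epsilon+T\log\frac T\delta,\ \ (R+1)^3\log\frac{R+1}\epsilon+(R+1)\log\frac T\delta\Big\}.$$
*In particular, for a fixed VC class and fixed $\epsilon,\delta$, the sample complexity is $O(\log T)$ if $R<\infty$. If $R=\infty$, it lies between $\Omega(T)$ and $O(T\log T)$.*

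**Remark:** No class has an intermediate rate such as $\sqrt T$. The proofs of Lemmas 1–3 and Theorem 2 are in Appendices A.2–A.5.

### 6.3 Linear Classifiers and Deterministic Models

For linear classifiers, the dimension and the number of rounds multiply.

**Theorem 3.** *For $d\ge3$ and $T\ge4$,*
$$n_{\rm real}(\mathrm{Lin}_d,T)\ge\frac{\lfloor d/3\rfloor(T-3)}{1024\,\epsilon}.$$
*Hence $n_{\rm real}(\mathrm{Lin}_d,T)=\tilde\Theta(dT/\epsilon)$ and $R(\mathrm{Lin}_d)=\infty$.*

**Remark:** A simple procedure is thus optimal up to logarithms. It fits all stored examples with a linear classifier and flips each prediction with probability $\epsilon(1-t/T)$.

To decide when the flipping can be avoided, let $s^*(\mathcal H)$ be the least $s$ such that $\rho_s(\mathcal H[z])=0$ for every example $z$ with $\mathcal H[z]\ne\emptyset$. Set $s^*=\infty$ if there is no such $s$.

**Theorem 4.** *For $T\ge2$, the realizable sample complexity of learners that release deterministic models lies between*
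$$\frac{s^*-1}{1024\,\epsilon}\qquad\text{and}\qquad\frac C\epsilon\Big(s^*\log\frac{s^*}\epsilon+\log\frac T\delta\Big).$$
*It is infinite for $\mathrm{Lin}_d$ with $d\ge3$.*

**Remark:** The experiments of [1] show that larger retention sets help on particular datasets. Theorem 4 shows that no size of retention set yields a distribution-free guarantee for a deterministic classifier, however it is trained. The proofs of Theorems 3 and 4 are in Appendices A.6 and A.7.

## 7 Conclusion

Exact developmental safety can be guaranteed together with progress on every new task. Its worst-case cost is exponential in the number of rounds when tasks conflict. When they share a perfect classifier, the retention dimension separates logarithmic from linear cost.

Our results concern binary classification error. The algorithms control the first release and are not computationally efficient in general. Two quantitative questions remain open: the gap between $R$ and $R^3$ in Theorem 2, and whether the exponential lower bound persists when the VC dimension stays fixed as $T$ grows.

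## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Upper bound.** Step 2 is feasible because $p_{t-1}\in\mathcal G$. Its minimum is attained because the restrictions of $\mathcal G$ to the samples form a polytope.

Apply (F1) to each task, conditionally on the past, with $\alpha=2(\epsilon/32)^T$. With probability at least $1-\delta$, we have $|\hat L_k-L_k|\le\alpha$ on $\mathcal H$ for all $k$. The losses are affine, so the same holds on $\mathcal G$. We work on this event.

Assumption 1 gives $\hat L_k(g_t)\le1/4+\alpha\le3/8$ for $k\le t$. Hence
$$\hat L_k(p_t)-\hat L_k(\bar p_t)=\eta_t\big(1-2\hat L_k(g_t)\big)\ge\eta_t/4\qquad(k\le t).$$
For $k<t$, steps 2 and 3 now give
$$\hat L_k(q_t)\le\hat L_k(p_{t-1})+2\alpha-\epsilon\eta_{t-1}/16=\hat L_k(p_{t-1})+2\alpha-2\eta_t.$$
Step 4 adds at most $\eta_t$, and passing to population losses adds at most $2\alpha$. Thus $L_k(p_t)-L_k(p_{t-1})\le4\alpha-\eta_t\le0$, which is (S).

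Every $h$ that appears in (I) is feasible in step 2, so $L_t(\hat h_t)\le L_t(h)+2\alpha$. Therefore $L_t(p_t)\le L_t(h)+2\alpha+\epsilon/4+\eta_t\le L_t(h)+\epsilon$.

**Lower bound: the tasks.** For $j=2,\dots,T$, let $B_j$ be the segment $\{(1,v):0\le v\le1\}$, placed in its own pair of coordinates. Let $u$ be a unit vector in a further coordinate. Write $z_j(p)$ for the average of $p$ over $B_j$. The weights $(z,-1)$ in the coordinates of $B_j$ give $z_j=z$. So linear classifiers attain every $(z_2,\dots,z_T)\in[0,1]^{T-1}$, with either label at $u$ and label $0$ at the origin.

Set $c_j=\epsilon^{j-1}$ for $2\le j\le T$, and $c_0=3/4-\sum_{j=2}^Tc_j>0$. For a bit $b$ and $\beta\in\{0,17\epsilon^T\}$, define the following tasks.

- $\mathcal D_1$ has mass $c_0$ at the origin and mass $c_j$ spread uniformly on each $B_j$, all with label $0$. It has mass $1/4$ at $u$, where the label is $b$ with probability $1/2-\beta$.
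- For $2\le t<T$, $\mathcal D_t$ is uniform on $B_t$ with label $1$.
- $\mathcal D_T$ has half its mass spread uniformly on $B_T$ with label $1$, and half at $(u,b)$.

With $\Phi(p)=c_0p(0)+\sum_{j=2}^Tc_jz_j(p)$, we have
$$L_1(p)=\Phi(p)+\tfrac18+\tfrac\beta4-\tfrac\beta2|p(u)-b|.\tag{2}$$
The classifier with all $z_j=1$ and label $b$ at $u$ is perfect on tasks $2,\dots,T$. Its error on task 1 is at most $2\epsilon+1/8+\beta/4\le1/4$. So Assumption 1 holds.

**The reserve collapses.** Take $\beta=0$ and consider a successful run. Define
$$\sigma_t=c_0p_t(0)+\sum_{j>t}c_jz_j(p_t)\ge0.$$
We show by induction that $\sigma_t\le c_{t+1}$ for $t<T$. Comparing $p_1$ with the zero classifier gives $\sigma_1=\Phi(p_1)\le\epsilon=c_2$.

Let $2\le t\le T$ and $\theta_t=\sigma_{t-1}/c_t$, which lies in $[0,1]$ by the induction hypothesis. Choose a linear classifier $h$ with
$$z_j(h)=z_j(p_{t-1})\ \ (j<t),\qquad z_t(h)=\theta_t,\qquad z_j(h)=0\ \ (j>t),\qquad h(u)=b.$$
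It has the same error as $p_{t-1}$ on every earlier task, so (I) applies to it. By (S), $z_j(p_t)\ge z_j(p_{t-1})$ for $2\le j<t$. Expanding $\Phi$ therefore gives
$$\sigma_t+\big[\Phi(p_{t-1})-\Phi(p_t)\big]\le c_t\big(\theta_t-z_t(p_t)\big).\tag{3}$$
Both terms on the left are nonnegative, the second by (S) for task 1.

If $t<T$, condition (I) gives $\theta_t-z_t(p_t)\le\epsilon$. Then (3) gives $\sigma_t\le\epsilon c_t=c_{t+1}$, which completes the induction.

If $t=T$, condition (I) gives $(\theta_T-z_T(p_T))+|p_T(u)-b|\le2\epsilon$. The first summand is nonnegative by (3). Consequently,
$$|p_T(u)-b|\le1/4,\qquad\Phi(p_{T-1})-\Phi(p_T)\le2\epsilon^T.\tag{4}$$

**An undetected regression.** When $\beta=0$, the first $T-1$ tasks do not depend on $b$. So we can choose $b$ such that $|p_{T-1}(u)-b|\ge1/2$ with probability at least $1/2$. Let $A$ be the event that this inequality and (4) hold. Then $\mathbb P_0(A)\ge1/2-\delta$.

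Now take $\beta=17\epsilon^T$. On $A$, equation (2) gives
$$L_1(p_T)-L_1(p_{T-1})\ge-2\epsilon^T+\beta/8>0,$$
so $\mathbb P_\beta(A)\le\delta$. The two experiments differ only in the labels at $u$ in $S_1$. Since $\mathrm{KL}(\mathrm{Ber}(\frac12+\beta)\,\|\,\mathrm{Ber}(\frac12))\le4\beta^2$, we have $\mathrm{KL}(\mathbb P_\beta\|\mathbb P_0)\le n\beta^2$. Pinsker's inequality gives $\sqrt{n\beta^2/2}\ge1/2-2\delta\ge15/32$. Hence $n\ge\epsilon^{-2T}/700$. ∎

**Without Assumption 1.** Take $T=2$ and a point $u$ at which $\mathcal H$ takes both labels. Put all the mass of $\mathcal D_1$ at $u$, labeled as above, and all the mass of $\mathcal D_2$ at $(u,b)$. For $\beta=0$, condition (I) forces $|p_2(u)-b|\le\epsilon$. For one choice of $b$, this is a move toward $b$ with probability at least $1/2-\delta$. Such a move violates (S) for every $\beta>0$. Letting $\beta\to0$ rules out every finite $n$.

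### A.2 Proof of Lemma 1

We have $L_k(p_t)=\eta_t+(1-2\eta_t)L_k(q_t)$ and $0\le\eta_t\le1/2$. Hence
$$\eta_t\le L_k(p_t)\le\eta_t+\alpha\le\epsilon\qquad(k\le t).$$
In an unflagged round $\eta_t=\eta_{t-1}$, so (S) follows from $L_k(q_t)\le L_k(q_{t-1})$. In a flagged round, $L_k(p_t)\le\eta_t+\alpha=\eta_{t-1}\le L_k(p_{t-1})$ for all $k<t$. ∎

### A.3 Proof of Lemma 2

We verify the hypotheses of Lemma 1, with $\alpha=\epsilon/(r+1)$.

**At most $r$ rounds are flagged.** The set $W$ always contains $h^*$. By minimality, every output of Core is a star of $W$ that opposes $f_W$. So each replacement in step 2 lowers $\rho_s(W)$, and there are at most $r$ replacements.

**Unflagged rounds are harmless.** If $h^*\in V$, then $\mathrm{cl}(f,V)$ differs from $h^*$ exactly on
$$\{x:f(x)\ne h^*(x)\text{ and }V\text{ is not unanimous at }x\}.\tag{5}$$
This set shrinks when $V$ shrinks. In an unflagged round, $W$ and $Z_1,\dots,Z_{t-1}$ do not change. So $q_t$ errs only where $q_{t-1}$ errs.

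**All errors are at most $\alpha$.** By (5), it suffices to bound $L_k(g)$ for each classifier $g=\mathrm{cl}(f_W,W[Z_k])$ that arises with $|Z_k|<s$. Such a $g$ is correct on all of $S_k$, because $W[Z_k]=W[M]$ is unanimous on the examples where $f_W$ errs.

Fix $k$. Condition on everything that happens before $S_k$ is drawn, including the choice of $\mathcal D_k$. Also condition on the independent random seeds that generate the later tasks and their samples. The sample $S_k$ is still distributed as $\mathcal D_k^n$.

The rest of the run depends on $S_k$ only through the values $\mathrm{Core}(W,S_k)$. These are needed for at most $r+1$ different sets $W$, and each value lists at most $s$ examples. Replaying the run from the values obtained so far reconstructs $g$. So $g$ is determined by at most $r+1$ lists of at most $s$ indices, together with the examples at those indices. There are at most $\sum_{i=1}^{r+1}(n+1)^{si}\le2(n+1)^\kappa$ choices of index lists.

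For fixed index lists, the reconstructed classifier, when it is defined, is independent of the other examples, of which there are at least $n-\kappa$. The probability that it has error above $\alpha$ and is correct on all of them is at most $e^{-\alpha(n-\kappa)}$. A union bound over the lists and over $k$ bounds the failure probability by
$$2T(n+1)^\kappa e^{-\alpha(n-\kappa)}.$$
This is at most $\delta$ once $n\ge C(\kappa\log(\kappa/\alpha)+\log(T/\delta))/\alpha$. Since $r+1\le\kappa$, the stated sample size suffices. ∎

### A.4 Proof of Lemma 3

Suppose that a learner succeeds with probability at least $1-\delta$ on all realizable sequences, using $n<\min\{s,r\}/(1024\epsilon)$ examples per task.

**The base sequence.** Let $\mathcal D_1$ be the point mass at $z_0=(x_0,y_0)$, and let $V_1=\mathcal H[z_0]$. We construct $\mathcal D_t$ and $V_t$ for $t=2,\dots,r+1$, maintaining $\rho_s(V_t)\ge r+1-t$.

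The tasks already constructed determine the law of $p_{t-1}$. For each $x$, choose a bit $f_t(x)$ with
$$\mathbb P\big(|p_{t-1}(x)-f_t(x)|\le1/2\big)\ge1/2.$$
Definition 2 provides a star $Z_t=\{(x_{t,i},y_{t,i}):i\le s\}$ of $V_{t-1}$ that opposes $f_t$, such that $V_t=V_{t-1}[Z_t]$ has the required rank. Let $\mathcal D_t$ spread mass $64\epsilon$ uniformly on $Z_t$ and put the rest on $z_0$. All remaining tasks equal $\mathcal D_1$. This sequence is fixed in advance, and any member of $V_{r+1}$ realizes it.

**A change that is not paid for.** Let $a_t=L_1(p_{t-1})-L_1(p_t)$. Let $A_{t,i}$ be the event that all of the following hold:

1. $|p_{t-1}(x_{t,i})-y_{t,i}|\ge1/2$.
2. $|p_t(x_{t,i})-y_{t,i}|\le1/4$.
3. $a_t\le16\epsilon/r$.
4. The point $x_{t,i}$ does not occur in $S_t$.

Condition 1 has probability at least $1/2$. Condition 4 fails with probability at most $64\epsilon n/s\le1/16$.

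On a successful run, the average error of $p_t$ on $Z_t$ is at most $1/64$, so condition 2 fails for at most a fraction $1/16$ of the indices $i$. On such a run the $a_t$ are also nonnegative and sum to at most $\epsilon$. So condition 3 fails for at most a fraction $1/16$ of the $r$ rounds. Averaging over $(t,i)$, we find a fixed pair with
$$\mathbb P(A_{t,i})\ge\tfrac12-\delta-\tfrac3{16}\ge\tfrac14.$$

**The alternative sequence.** Write $(x,y)=(x_{t,i},y_{t,i})$. Let $h'\in V_{t-1}$ err on this example of $Z_t$ only. Modify the base sequence as follows.

- Task 1 now has mass $\mu=1/(2n)$ at $(x,1-y)$ and the rest at $z_0$.
- Tasks $2,\dots,t-1$ are unchanged.
- In task $t$, the label of $x$ becomes $1-y$.
- All later tasks are point masses at $z_0$.

The new sequence is realized by $h'$. Couple the two experiments by using the same learner seed and the same sample points in rounds $2,\dots,t$. Independently of these, the new $S_1$ misses $x$ with probability $(1-\mu)^n\ge1/2$. If this happens and the base run lies in $A_{t,i}$, the two runs coincide through round $t$. The error on the new task 1 then changes in round $t$ by at least
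$$\frac\mu4-(1-\mu)a_t\ge\frac1{8n}-\frac{16\epsilon}r>0.$$
So the learner fails with probability at least $1/8>\delta$, a contradiction.

**Deterministic models.** A successful base run now has $p_t(x_0)=y_0$ for all $t$, so condition 3 can be replaced by $a_t=0$. The final increase is then at least $\mu/4>0$ for every $r$, and only $n<s/(1024\epsilon)$ is used. ∎

The last paragraph applies to every learner that releases $p_1(x_0)=y_0$ after seeing only copies of $z_0$. With fewer than $s/(1024\epsilon)$ examples, a safe learner must therefore make deliberate errors on an example whose label it knows.

### A.5 Proof of Theorem 2

For the first upper bound, let $q_t\in\mathcal H$ be consistent with $S_1,\dots,S_t$, and flag rounds $2,\dots,T$. Apply (F2) with $\alpha=\epsilon/T$ to each task, and then Lemma 1.

For the second, suppose that $R<\infty$. Then $\rho_{R+1}(\mathcal H)\le R$, and Lemma 2 applies with $s=R+1$.

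For the lower bound, let $s=\min\{T,R\}$. We may assume $s\ge2$. Monotonicity gives $\rho_s(\mathcal H)\ge s$, so some star $Z$ of size $s$ has $\rho_s(\mathcal H[Z])\ge s-1$. Any $z_0\in Z$ then has $\rho_s(\mathcal H[z_0])\ge s-1$. Apply Lemma 3 with $r=s-1$. ∎

### A.6 Proof of Theorem 3

We first build a planar configuration whose labels alternate from one scale to the next.

**Lemma 4.** *For all $s\ge2$ and $N\ge0$, there are points $x_\xi^0,x_\xi^1\in\mathbb R^2$ and nonvertical lines $\ell_\xi$, indexed by $\xi\in\{1,\dots,s\}^N$, with the following properties. No point lies on a line. If $h_\xi$ is the indicator of lying above $\ell_\xi$, then for $b\in\{0,1\}$,*
$$h_\xi(x_\xi^b)=b,\qquad h_\xi(x_\zeta^b)=j\bmod2\quad\text{if $\xi$ and $\zeta$ first differ in position $j$.}$$

*Proof.* For $N=0$, take a line and one point on each side. Given the configuration for $N$, define the affine maps
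$$A_i(v,w)=(i+\gamma v,\ i^2+2i\gamma v-\gamma^2w),\qquad i=1,\dots,s,$$
where $\gamma>0$. Set $\ell_{i\xi}=A_i(\ell_\xi)$ and $x_{i\xi}^b=A_i(x_\xi^{1-b})$. Each $A_i$ exchanges "above" and "below". This proves the claim for strings with the same first symbol.

The line $w=\lambda v+\nu$ is mapped to $Y=i^2+(2i-\gamma\lambda)(X-i)-\gamma^2\nu$. As $\gamma\to0$, this tends to the tangent to $Y=X^2$ at $X=i$. The points with first symbol $i'\ne i$ tend to $(i',i'^2)$, which lies strictly above that tangent. For small $\gamma$, strings with different first symbols therefore give label $1$. ∎

**The tasks.** Fix a learner that succeeds with probability at least $1-\delta$ using $n$ examples per task. Set
$$m=\lfloor d/3\rfloor,\qquad\mu=\min\Big\{\frac1m,\frac1{256n}\Big\},\qquad N=T-2,\qquad s=64(2nT+1).$$
Embed $m$ copies of the configuration in disjoint triples of coordinates, by $(v,w)\mapsto(v,w,1)$. Draw independent uniform strings $\xi_1,\dots,\xi_m$. Some $h^*\in\mathrm{Lin}_d$ acts as $h_{\xi_c}$ on copy $c$ for every $c$, and it labels the origin $0$. Write $u_c^b$ for the point $x_{\xi_c}^b$ of copy $c$. All examples below are labeled by $h^*$.

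- For $b\in\{0,1\}$, task $b+1$ has mass $\mu$ on each $u_c^b$ and the rest at the origin.
- For $t\ge3$, task $t$ draws $c$ and $b$ uniformly, draws a uniform string $\zeta$ that agrees with $\xi_c$ in the first $t-3$ positions, and outputs the point $x_\zeta^b$ of copy $c$.

For $t\ge3$, an example of task $t$ has label $\pi_t:=t\bmod2$ unless $\zeta$ also agrees with $\xi_c$ in position $t-2$. That exception has probability $1/s$.

**Predictions at the hidden points oscillate.** For $t\ge3$, define
$$e_t=\frac1m\sum_{c=1}^m\sum_{b=0}^1|p_t(u_c^b)-\pi_t|.$$
We claim that $\mathbb Ee_t\le1/8$, where the expectation includes the choice of the strings.

Fix $t$ and $c$, and modify the data of the first $t$ rounds. Replace each occurrence of $u_c^0$ or $u_c^1$ in $S_1,S_2$ by the origin with label $0$. For $3\le k\le t$, give label $\pi_k$ to every example of $S_k$ from copy $c$. The data change with probability at most $\omega=2n\mu+nT/s$. The modified data depend on $\xi_c$ only through its first $t-3$ positions.

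Let $\tilde p_t$ be the learner's output on the modified data, with the same seed. Let $\zeta$ be a fresh uniform string that agrees with $\xi_c$ in those positions. Then $(\tilde p_t,\xi_c)$ and $(\tilde p_t,\zeta)$ have the same law. So, in copy $c$,
$$\mathbb E|p_t(u_c^b)-\pi_t|\le\mathbb E|p_t(x_\zeta^b)-\pi_t|+2\omega.$$
Averaging over $c$ and $b$ proves the claim:
$$\tfrac12\mathbb Ee_t\le\mathbb EL_t(p_t)+\frac1s+2\omega\le\epsilon+\delta+4n\mu+\frac{2nT+1}s\le\frac1{16}.$$

**Every oscillation is paid for at the origin.** Consider a successful run and a round $t\ge4$. Apply (S) to task $b+1$, where $b=\pi_{t-1}=1-\pi_t$. This gives
$$(1-m\mu)\big(p_{t-1}(0)-p_t(0)\big)\ge\mu\sum_c\Big(|p_t(u_c^b)-b|-|p_{t-1}(u_c^b)-b|\Big)\ge m\mu(1-e_t-e_{t-1}).$$
Sum over $t=4,\dots,T$. The left side telescopes to at most $(1-m\mu)p_3(0)\le L_1(p_3)\le\epsilon$. Multiplying by the indicator of success and taking expectations gives
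$$\epsilon\ge m\mu\Big((1-\delta)(T-3)-\frac{T-3}4\Big)\ge\frac{m\mu(T-3)}4.$$
The case $\mu=1/m$ would give $\epsilon\ge1/4$, which is false. So $\mu=1/(256n)$, and $n\ge m(T-3)/(1024\epsilon)$.

Theorem 2 supplies the matching upper bound. If $R(\mathrm{Lin}_d)$ were finite, Lemma 2 would handle these finitely supported tasks with $O(\log T)$ examples. This contradicts the lower bound for large $T$. ∎

### A.7 Proof of Theorem 4

For every $1\le s<s^*$, some example $z_0$ has $\rho_s(\mathcal H[z_0])\ge1$. Lemma 3 with $r=1$ gives the lower bound.

If $s^*<\infty$, set aside the first example $z$ of $S_1$. Run Algorithm 2 on the class $\mathcal H[z]$ with $s=s^*$ and $n-1$ examples per task. Here $r=0$, so every $\eta_t$ is zero and all releases are deterministic. Lemma 2 gives the upper bound.

Finally, let $d\ge3$. By Theorem 3, $R(\mathrm{Lin}_d)=\infty$, so $\rho_s(\mathrm{Lin}_d)\ge2$ for every $s$. As in Appendix A.5, for each $s$ there is an example $z_0$ with $\rho_s(\mathrm{Lin}_d[z_0])\ge1$. Hence $s^*(\mathrm{Lin}_d)=\infty$. ∎
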